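# The Breakdown Point of Robust Principal Component Analysis with Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much corruption features allow robust principal component analysis to withstand. The unknown is an $n\times n$ matrix of rank $r$ with Gaussian factors. The features are random subspaces of codimensions $k_1,k_2$ containing its column and row spaces, and an adversary corrupts a fraction of every row and column. The breakdown point turns out to be a staircase $\frac14,\frac13,\frac38,\frac25,\dots$. For $k_1,k_2\ge r$ it is asymptotically $\frac{q}{2(q+1)}$, where $q=\lceil (k_1+k_2)/r\rceil$. Away from the corners of the staircase, this holds for ranks up to a constant multiple of $n$. Hence features that exclude only $O(r)$ dimensions permit exact recovery at any fixed corruption rate below $\frac12$. Stability follows a different law. At fixed rank and corruption rate $\alpha>\frac14$, worst-case noise is amplified by $\lfloor 1/(1-2\alpha)\rfloor^{(1+o(1))n/k}$, where $k=\max(k_1,k_2)$ and $1\ll k\ll n$.

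## 1 Introduction

Robust principal component analysis (RPCA) splits an observed matrix into a low-rank part and a sparse part [2, 3]. In many applications one also has features, which span subspaces known to contain the column and row spaces of the low-rank part.

Xue, Deng, Panagakis and Zafeiriou [21] built such features into the gradient method of Yi et al. [23]. Features help greatly in their experiments, and their hard threshold is designed to admit corruption rates of 90% instead of 50%. Yet the rate they prove is no higher with features than without them. This raises a question that does not depend on any algorithm: *how does the tolerable corruption depend on the dimension of the features?*

There is an obvious guess. A feature space of codimension $k$ is a code that corrects $k/2$ errors per column, so features should not matter until $k$ is proportional to $n$. In this work, we show that the guess is wrong for exact recovery and right for stable recovery. Our contributions are the following.

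- We find the breakdown point. It depends on the ratio of the codimension to the *rank*, and it rises in discrete steps from $\frac14$ to $\frac12$. About $2\alpha r/(1-2\alpha)$ excluded dimensions are needed for a corruption rate $\alpha>\frac14$, however large $n$ is.
- We show that the threshold doubles when the corruptions have adversarial positions but random values. In that model, 50% is the true limit without features, and passing 90% takes about $9r$ excluded dimensions.
- We find the noise amplification beyond $\frac14$, with the sharp constant in the exponent.
- For fixed rank, we give an algorithm that reaches the breakdown point in expected time $O(n^2)$.

## 2 Notations

The rows of $U$ and $V$ are the row vectors $u_i$ and $v_j$, and $U_I$ consists of the rows indexed by $I$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. For matrices, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Frobenius norm, the spectral norm and the largest absolute entry. The column space of $A$ is $\operatorname{col}(A)$.

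A *line* is a row or a column. An $n\times n$ matrix is *$\alpha$-sparse* if every line has at most $\alpha n$ non-zero entries. A set $\Gamma$ of positions is also viewed as a bipartite graph between rows and columns, and $\Pi_\Gamma$ sets the entries outside $\Gamma$ to zero. Real numbers are *generic* if they are algebraically independent over $\mathbb Q$.

## 3 Related Work

For arbitrary $\alpha$-sparse corruptions, convex and non-convex methods recover every $\mu$-incoherent matrix when $\alpha=O(1/(\mu r))$ [11, 15]. With features of dimension $d$, the guarantees are $\alpha=O(1/d)$ in [16] and at best $\alpha=O(r^{-3/2})$ in [21], up to incoherence and conditioning. The results of [4, 10] concern random supports, and [22] treats noisy completion with features from random samples. Those works analyse efficient methods. We ask for the exact limit of all methods on a typical matrix.

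Decoding each column separately [1] requires $k\ge2\alpha n$. If this is done by $\ell_1$ minimization in a Gaussian code, the rate cannot exceed about $0.239$ [6].

Our first step, $\frac14$, reflects the known fact that a disconnected set of entries does not determine a low-rank matrix [18]. Related outlier patterns have been studied for additive two-way tables [19]. Our subject is what features do beyond this step.

The proofs use bipartite rigidity [12, 18]. Garamvölgyi, Jackson, Jordán and Villányi [9] showed that connectivity $O(r^3)$ suffices for unique completion of a generic matrix. We need to describe all completions of patterns that may be disconnected, with $r$ proportional to $n$. We borrow Connelly's stress argument [5], the deletion of a vertex to pass from local to global rigidity [9], and the idea of proving rigidity by partitioning vertices [14]. Our dimension count is in the style of Schofield's work on quiver representations [17].

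Turner, Meka and Rigollet [20] showed that $n$ Gaussian vectors in $\mathbb R^k$, with $k=o(n)$, have discrepancy of order $\sqrt n\,2^{-n/k}$. Our lower bound on noise amplification adapts the second moment method used for that problem.

## 4 Problem Setup

We use the synthetic model of [21], with the feature dimensions left free. Let $L^*=UV^T$, where $U,V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. The features $X\in\mathbb R^{n\times(n-k_1)}$ and $Y\in\mathbb R^{n\times(n-k_2)}$ pad orthonormal bases of $\operatorname{col}(U)$ and $\operatorname{col}(V)$ with uniformly random orthonormal vectors. Equivalently,
$$\operatorname{col}(X)=\ker W^T,\qquad \operatorname{col}(Y)=\ker Z^T,$$
where $W$ has $k_1$ independent standard Gaussian columns in $\operatorname{col}(U)^\perp$, and $Z$ has $k_2$ such columns in $\operatorname{col}(V)^\perp$. The candidates for $L^*$ form the set
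$$\mathcal L=\{XHY^T:\operatorname{rank}H\le r\}.$$

We observe $M=L^*+S^*$, where $S^*$ is $\alpha$-sparse and may depend on $L^*,X,Y$. Recovery is *unique* if $L^*$ is the only $L\in\mathcal L$ for which $M-L$ is $\alpha$-sparse. The *breakdown point* $\alpha^*$ is the least $\alpha$ at which uniqueness fails for some $S^*$. Define the *separation*
$$\rho=\min\{\theta:\ L-L^*\text{ is $\theta$-sparse for some }L\in\mathcal L\setminus\{L^*\}\}.$$
By König's edge-colouring theorem, a support with at most $\rho n$ entries per line is a union of $\rho n$ matchings. Dividing these matchings between two sparse parts gives
$$\alpha^*=\lceil\rho n/2\rceil/n.\tag{1}$$

Put $K=k_1+k_2$. We define an integer $q$ in three cases:

- (i) if $k_1,k_2<r$, then $q=1$;
- (ii) if $k_1k_2=0$, so that there are features on at most one side, then $q=\lfloor K/r\rfloor+1$;
- (iii) if $k_1,k_2\ge r$, then $q=\lceil K/r\rceil$.

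A *corner* is an instance of case (iii) with $K=qr$.

Adding columns to $W$ or $Z$ can only increase $\rho$. The remaining range $0<k_2<r\le k_1$ therefore lies between the cases $k_2=0$ and $k_2=r$, whose values of $q$ differ by at most one. The same holds with the two sides exchanged.

## 5 Algorithm

The algorithm is a form of random sample consensus [8]. It assigns vectors $\hat u_i,\hat v_j\in\mathbb R^r$ to lines. An entry is *fitted* if $\hat u_i\cdot\hat v_j=M_{ij}$. To *solve* a line from $r$ crossing lines is to give it the vector that fits those $r$ entries, or zero if the linear system is singular. All draws are uniform and independent. Put $\varepsilon=\frac12-\alpha$ and $t=\lceil r/\varepsilon+2\varepsilon^{-2}\ln(8/\varepsilon)\rceil$.

**Algorithm 1.** Repeat the following trial until it returns.

1. Draw $r$ rows $I_0$. Give each column, as a provisional vector, its entries of $M$ in these rows.
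2. Draw $t$ columns. For each of them, draw $r$ rows, solve each of these rows from $r$ drawn columns with their provisional vectors, and solve the column from these rows.
3. Solve every row from each $r$-subset of the $t$ columns. Keep the solution that fits the most entries in those $t$ columns.
4. Solve every column from drawn rows, repeating until more than $n/2$ of its entries are fitted. Then do the same for every row. Abandon the trial after $2^{r+2}n$ attempts in total.
5. Return $\hat L=\hat U\hat V^T$ if $\hat L\in\mathcal L$ and $M-\hat L$ is $\alpha$-sparse.

## 6 Analysis

We treat exact recovery, then stability, then complexity. The proofs are in the appendices.

### 6.1 Exact recovery

**Theorem 1.** *For each $q$ there is a constant $C_q$ such that, in cases (i)–(iii) with $n\ge C_qr$,*
$$\frac q{q+1}-C_q\frac rn\ \le\ \rho\ \le\ \frac q{q+1}+\frac1n .$$
*The lower bound holds almost surely. The upper bound holds almost surely except at corners, where it holds with probability tending to one as $n\to\infty$ with $r,k_1,k_2$ fixed. In the same sense,*
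$$\alpha^*=\frac q{2(q+1)}+O_q\Big(\frac rn\Big).$$

The mechanism is as follows. Split the rows and the columns into $q+1$ blocks, and replace the blocks $U_a,V_a$ by $U_aG_a,V_aG_a^{-T}$. This preserves the diagonal blocks of $L^*$. It has $qr^2$ effective parameters, on which the features impose $Kr$ equations. We prove that every competitor with enough agreements has this form, and we decide when the equations have a real solution.

The experiments of [21] draw the corruption magnitudes at random. Random values double the threshold, even when the support is adversarial.

**Theorem 2.** *Let the support of the $\alpha$-sparse matrix $S^*$ be arbitrary. Suppose that, given the support and $U,V,X,Y$, its values have a joint density. There is a constant $C_q'$ such that, in cases (i)–(iii), recovery is almost surely unique if*
$$\alpha<\frac q{q+1}-C_q'\frac rn .$$
*If $\alpha\ge\rho$, there is a support on which uniqueness fails for all values.*

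Some limiting thresholds are listed below. All rows but the first refer to case (iii).

| Excluded dimensions | Adversarial values | Random values |
|---|---|---|
| $k_1,k_2<r$ | $1/4$ | $1/2$ |
| $K=2r$ | $1/3$ | $2/3$ |
| $2r<K\le3r$ | $3/8$ | $3/4$ |
| $3r<K\le4r$ | $2/5$ | $4/5$ |
| $8r<K\le9r$ | $9/20$ | $9/10$ |
| $K/r\to\infty$ | $1/2$ | $1$ |

### 6.2 Stability

Call $L\in\mathcal L$ *$\eta$-consistent* with $M$ if $M=L+S+N$, where $S$ is $\alpha$-sparse and $\|N\|_\infty\le\eta$. Put $k=\max(k_1,k_2)$.

**Theorem 3.** *Fix $r$, $\epsilon\in(0,1)$, an integer $m\ge2$, and $\alpha$ with $\frac1{m+1}<1-2\alpha<\frac1m$. There is $k_0$ such that, whenever $k_0\le k\le n/k_0$, the following hold with probability at least $1-\epsilon$.*

*(a) For every $\eta\le m^{-(1+\epsilon)n/k}$ and every $M$, if $L^*$ and $L$ are both $\eta$-consistent with $M$, then*
$$\|L-L^*\|_F\le m^{(1+\epsilon)n/k}\,\eta n .$$

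*(b) For $\eta=m^{-(1-\epsilon)n/k}$, there are $M$ and $L$ such that $L^*$ and $L$ are both $\eta$-consistent with $M$ and*
$$\|L-L^*\|_F\ge\|L^*\|_F .$$

By monotonicity in $k$, the amplification at these rates stays bounded precisely when $k=\Omega(n)$. Exact recovery in case (iii) depends on the sum of the two codimensions, whereas stability depends on the larger one.

### 6.3 Complexity

**Theorem 4.** *Fix $r$ and $\alpha<\frac12$, and let $n$ be large. Almost surely the following holds. If $\alpha<\alpha^*$, then for every $\alpha$-sparse $S^*$, Algorithm 1 returns $L^*$ after an expected $O_{r,\alpha}(n^2)$ arithmetic operations.*

Our bound on the hidden constant grows faster than exponentially in $r$, so this is a statement about fixed rank.

## 7 Conclusion

Features raise the breakdown point of RPCA from $\frac14$ towards $\frac12$, by one step for every $r$ dimensions they exclude. The gain is stable under worst-case noise only when they exclude a constant fraction of all dimensions. Three matters remain open: which of two adjacent steps applies when $0<k_2<r\le k_1$, the value at corners when $r$ grows, and an efficient algorithm for growing rank.

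## Appendix A. Rigid Subgraphs

Let $H$ be a bipartite graph. Give its rows generic vectors $u_i\in\mathbb R^a$ and its columns generic vectors $v_j\in\mathbb R^b$. Let $f_{a,b}(H)$ be the dimension of the space of solutions $\dot u_i\in\mathbb R^b$, $\dot v_j\in\mathbb R^a$ of
$$\dot u_i\cdot v_j+u_i\cdot\dot v_j=0\qquad(ij\in H).\tag{2}$$
A non-generic choice of vectors can only increase this dimension. Call $H$ *$r$-rigid* if it has at least $r$ rows and $f_{r,r}(H)\le r^2$. The only solutions are then $\dot u_i=u_iT$, $\dot v_j=-v_jT^T$ with $T\in\mathbb R^{r\times r}$.

**Lemma A.1.** *For every $\gamma\in(0,1]$ there is $\beta>0$ with the following property. If $1\le r\le\beta n$, every bipartite graph with $n+n$ vertices and at least $\gamma n^2$ edges has an $r$-rigid subgraph of minimum degree at least $\beta n$.*

*Proof.* Suppose $H$ has rows $A=A_1\sqcup A_2$ and columns $B$, and let $a=a_1+a_2$. Place the vectors of $A_1$ in $\mathbb R^{a_1}\oplus0$ and those of $A_2$ in $0\oplus\mathbb R^{a_2}$. Then (2) splits into two systems, so
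$$f_{a,b}(H)\le f_{a_1,b}(H[A_1,B])+f_{a_2,b}(H[A_2,B]).\tag{3}$$
The same inequality holds for columns. If $H$ is connected and has an edge, then $f_{a,b}(H)=ab$ for $a,b\in\{0,1\}$.

For $D>0$, call $H$ *$(N,D)$-good* if

- $1\le|A|,|B|\le N$ and all degrees are at least $D$;
- each row has at least $|A|/2+D$ *partners*, meaning rows with which it has at least $D$ common neighbours.

Any two rows of a good graph have a common partner, so the graph is connected.

Put $d=\gamma/4$. By the regularity lemma [13], and after deleting low-degree vertices from a dense regular pair, the given graph contains a pair $(A,B)$ with $|A|,|B|\ge\beta'(\gamma)n$ and two properties. Every vertex is adjacent to at least a fraction $d$ of the other side. Any two subsets of relative size at least $d$ span density at least $d$. Consequently, for each row $i$, fewer than $d|A|$ rows have less than $d^2|B|$ common neighbours with $i$. The pair is therefore $(n,cn)$-good, with $c=d^2\beta'$.

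Now split both sides of an $(N,D)$-good graph by independent fair coins. There are $O(N^2)$ sides, neighbourhoods, common neighbourhoods and partner sets. For large $N$, Hoeffding's inequality shows that some split halves all of them to within $N^{2/3}$. The four induced subgraphs are then $(N/2+N^{2/3},\,D/2-2N^{2/3})$-good. The ratio $D/N$ falls by at most $6N^{-1/3}$.

Starting from $a=b=r$, repeat this for $\lceil\log_2r\rceil$ rounds, splitting each subgraph separately and halving $a$ and $b$ as evenly as possible. The values of $N$ decrease geometrically and stay above $n/(2r)$. The total loss in $D/N$ is thus $O(\beta^{1/3})$, which is less than $c$ for small $\beta$. All final subgraphs are connected and have $a,b\in\{0,1\}$. By (3), the original pair has $f_{r,r}\le\sum ab=r^2$. ∎

## Appendix B. Proofs

Almost surely $(U,V)$ is generic. In particular, any $r$ rows of $U$ are independent, and so are any $r$ rows of $V$.

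### B.1 Proof of Theorem 1

We need three lemmas. The first is Connelly's argument [5].

**Lemma B.1.** *Let $F(U,V)=(u_i\cdot v_j)_{ij\in H}$. If $(U,V)$ is generic and $F(U',V')=F(U,V)$, then the Jacobians of $F$ at the two points have the same image.*

*Proof.* Each partial derivative on the field $\mathbb Q(U,V)$ extends to a derivation of $\mathbb Q(U,V,U',V')$. Apply it to the identity $F(U,V)=F(U',V')$. This expresses the corresponding column of the Jacobian at $(U,V)$ as a combination of the columns at $(U',V')$. The rank is maximal at a generic point, so the two images coincide. ∎

**Lemma B.2.** *For each $m\ge1$ there is $C$ with the following property. Let $(U,V)$ be generic and $U',V'\in\mathbb R^{n\times r}$. Suppose $U'V'^T$ agrees with $UV^T$ in more than $n/(m+1)+Cr$ entries of every line. Then the rows and the columns can each be partitioned into blocks $0,\dots,p$, with $p<m$ and all blocks of size at least $r$, so that*
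$$U'_a=U_aG_a,\qquad V'_a=V_aG_a^{-T}$$
*for invertible matrices $G_0,\dots,G_p$.*

*Proof.* Let $\Gamma$ be the graph of agreements and $\Delta$ its minimum degree. The hypothesis forces $n>Cr$. For invertible $G$, define the *class* of $G$ by
$$R(G)=\{i:u_i'=u_iG\},\qquad Q(G)=\{j:v_j'G^T=v_j\}.$$
A column with $r$ neighbours in $R(G)$ lies in $Q(G)$, and a row with $r$ neighbours in $Q(G)$ lies in $R(G)$. Two distinct classes share fewer than $r$ rows and fewer than $r$ columns.

Take $\beta\le1/(2m+2)$ from Lemma A.1, with $\gamma=1/(2(m+1)^2)$. Call a class *large* if it has at least $\beta n$ rows or at least $\beta n$ columns. We claim that every line lies in a large class.

Fix a column $j$. At least $\Delta(\Delta-1)\ge\gamma n^2$ edges join its neighbours to other columns. These edges contain an $r$-rigid graph $H$ of minimum degree at least $\beta n\ge r$. Let $I$ be its set of rows, and add the edges $ij$, $i\in I$, to $H$.

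For $\xi\in\mathbb R^r$, consider the vector equal to $u_i'\cdot\xi$ on the added edges and to zero on $H$. It is the derivative of $F$ at $(U',V')$ when $v_j'$ moves in direction $\xi$. By Lemma B.1, it is also the derivative at $(U,V)$ in some direction $(\dot U,\dot V)$. Rigidity of $H$ gives $\dot u_i=u_iT$ on $I$, so
$$u_i'\cdot\xi=u_i\cdot(v_jT^T+\dot v_j)\qquad(i\in I).$$
Since $\xi$ is arbitrary, $U_I'=U_IG$ for some $G$. Every column $l$ with $r$ neighbours in $I$ then satisfies $v_l'G^T=v_l$. This applies to $j$ and to all columns of $H$. As $H$ has at least $r$ columns, $G$ is invertible. The claim follows for columns, and rows are symmetric.

If $|R(G)|\ge\beta n$, counting the edges at $R(G)$ gives
$$\Delta|R(G)|\le|R(G)|\,|Q(G)|+rn .$$
Hence $|Q(G)|\ge\Delta-r/\beta\ge\beta n$. By symmetry, every large class has at least $\Delta-r/\beta$ rows and as many columns. If there were $m+1$ large classes, we would have
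$$n\ge(m+1)(\Delta-r/\beta)-\tbinom{m+1}2r,$$
which is false for large $C$. Finally, assign each line to one large class containing it. Each block has size at least $\Delta-r/\beta-mr\ge r$. ∎

For $A_a\in\mathbb R^{k_1\times r}$ and $B_a\in\mathbb R^{k_2\times r}$, consider the following system in real invertible matrices $G_1,\dots,G_p$:
$$\sum_{a=1}^pA_a(G_a-I)=0,\qquad\sum_{a=1}^pB_a(G_a^{-T}-I)=0.\tag{4}$$
Its *trivial* solution is $G_1=\dots=G_p=I$.

**Lemma B.3.** *In cases (i)–(iii), the following hold.*

*(a) If $p<q$, then (4) has only the trivial solution for almost every $(A,B)$.*

*(b) If $p=q$ away from a corner, then (4) has a non-trivial solution for almost every $(A,B)$.*

*(c) If $p=q$ at a corner, then (4) has a non-trivial solution on a non-empty open set of $(A,B)$.*

*Proof.* In case (i), take small non-zero $x\in\ker A_1$ and $y\in\ker B_1$, and put $G_1=I+xy^T$. Then $G_1^{-T}-I$ is a multiple of $yx^T$, so (4) holds.

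In case (ii), we may assume $k_2=0$. The matrix $[A_1\cdots A_p]$ is almost always injective if $p<q$. If $p=q$, it has a kernel, and small kernel vectors give a solution.

Consider case (iii). For $p=1$, the matrix $A_1$ is almost always injective, so let $p\ge2$. For a non-zero tuple $D=(D_1,\dots,D_p)$ of $r\times r$ matrices, let $\mathcal R$ be the sum of their row spaces and $\mathcal C$ the sum of their column spaces. The *type* of $D$ is $(s,t)=(\dim\mathcal R,\dim\mathcal C)$. Put
$$\psi(s,t)=r(s+t)+(p-2)st .$$
Choosing $\mathcal R$, $\mathcal C$ and then $D$ shows that the tuples of type $(s,t)$ form a semialgebraic set of dimension at most
$$s(r-s)+t(r-t)+pst=\psi(s,t)-(s-t)^2 .$$
If $K\ge pr$ and $0\le s,t\le r$, then
$$k_1s+k_2t\ \ge\ r(s+t)+(K-2r)\min(s,t)\ \ge\ \psi(s,t).\tag{5}$$
The last inequality is strict if $K>pr$ and $s,t\ge1$.

*(a)* Here $K>pr$. Let $D_a=G_a-I$. The matrix $G_a^{-T}-I=-G_a^{-T}D_a^T$ has the same row space as $D_a^T$. So, for fixed $D$ of type $(s,t)$, system (4) imposes $k_1s+k_2t$ independent linear conditions on $(A,B)$. By (5), this exceeds the dimension of the set of such $D$. The pairs $(A,B)$ with a non-trivial solution therefore form a null set.

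*(b)* The Jacobian of (4) at the trivial solution is
$$\mathcal J(D)=\Big(\sum A_aD_a,\ -\sum B_aD_a^T\Big).$$
Suppose first that $K=qr$, so that $\mathcal J$ is square. By (5), the triples $(A,B,D)$ with $D\ne0$ and $\mathcal J(D)=0$ form a set of dimension at most that of the space of $(A,B)$. Its non-empty fibres over $(A,B)$ have positive dimension, because $D$ can be scaled. Hence $\mathcal J$ is almost always bijective.

If $K<qr$, append rows to $A$ until equality holds. Deleting them again shows that $\mathcal J$ is almost always surjective with a non-zero kernel. The implicit function theorem gives a curve of real solutions through the trivial one.

*(c)* Let $e$ be the first coordinate vector. We first show that $\mathcal J$ is still almost always bijective on the subspace where $A_1e=0$ and $B_2e=0$. For $D$ of type $(s,t)$, consider the two properties
$$\exists\,\xi\in\mathcal R:\ D_a\xi=\delta_{a1}e\ \text{ for all }a,\qquad\qquad\exists\,\zeta\in\mathcal C:\ D_a^T\zeta=\delta_{a2}e\ \text{ for all }a .$$
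Let $s'=s-1$ if the first holds, and $s'=s$ otherwise. Define $t'$ from the second in the same way. On our subspace, $\mathcal J(D)=0$ imposes $k_1s'+k_2t'$ conditions.

The tuples with given $(s,t,s',t')$ are closed under scaling, and they form a set of dimension at most $\psi(s',t')$. We know this when neither property holds. If only the first holds, choose $\mathcal R$, $\mathcal C\ni e$, $\xi$ and then $D$. This gives
$$s(r-s)+(t-1)(r-t)+s+qs't=\psi(s',t)-(t-s')(t-s'-1)\le\psi(s',t).$$
The second property alone is symmetric. If both hold, then $e\in\mathcal R\cap\mathcal C$, and evaluating $\zeta^TD_a\xi$ for $a=1,2$ gives $\zeta\cdot e=\xi\cdot e=0$. The count is now
$$s'(r-s)+t'(r-t)+s'+t'+qs't'=\psi(s',t')-(s-t)^2 .$$
So (5) and the scaling argument of (b) apply again.

Pick such a pair $(A,B)$ with $\mathcal J$ bijective. Let $x=(1,2,0,\dots,0)\in\mathbb R^q$ and $y_a=x_a/(1+x_a)$. The vectors $x,y$ are independent. Applying one invertible linear combination over the index $a$ to both $A$ and $B$ preserves the rank of $\mathcal J$, and lets us arrange that
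$$\sum x_aA_ae=0,\qquad\sum y_aB_ae=0 .$$
Then $G_a=I+x_aee^T$ is a non-trivial solution of (4).

Now consider the data $(A_aG_a,\,B_aG_a^{-T})$. Their system, evaluated at $(H_a)$, equals the original system evaluated at $(G_aH_a)$. It therefore has the non-trivial solution $H_a=G_a^{-1}$, at which its Jacobian is bijective. By the implicit function theorem, this solution persists on an open set of data. ∎

We now prove the theorem. Given partitions into blocks $0,\dots,p$ of size at least $r$, put
$$A_a=W_a^TU_a,\qquad B_a=Z_a^TV_a .$$
Then $\sum_{a=0}^pA_a=0$ and $\sum_{a=0}^pB_a=0$. Let $G_0=I$, $U_a'=U_aG_a$ and $V_a'=V_aG_a^{-T}$. Both factors have rank $r$. So $U'V'^T\in\mathcal L$ exactly when $W^TU'=0$ and $Z^TV'=0$, which is (4).

Every $U_a$ has rank $r$, so the map $w\mapsto(U_a^Tw_a)_{a=1}^p$ sends $\operatorname{col}(U)^\perp$ onto $\mathbb R^{pr}$. The same holds for $V$. Given $(U,V)$, the tuple $(A_a,B_a)_{a=1}^p$ therefore has a density. There are finitely many partitions, so parts (a) and (b) of Lemma B.3 almost surely apply to all of them at once.

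*Lower bound.* Suppose $L\in\mathcal L$ agrees with $L^*$ in more than $n/(q+1)+C_qr$ entries of every line. Lemma B.2 puts $L$ in block form with $p<q$. After refactoring $L$, we may take $G_0=I$. Lemma B.3(a) gives $L=L^*$.

*Upper bound.* Take $p=q$ and blocks of size at least $\lfloor n/(q+1)\rfloor$. A non-trivial solution of (4) gives $L\in\mathcal L$ that agrees with $L^*$ on the diagonal blocks. If $G_a\ne I$, then $U_aG_aV_0^T\ne U_aV_0^T$, so $L\ne L^*$. Thus $\rho\le q/(q+1)+1/n$. Away from corners, Lemma B.3(b) supplies the solution.

At a corner, fix $T$ and try $T$ partitions. Partition number $l$ labels each index by its $l$th digit in base $q+1$, counted from the right, with $O_{q,T}(1)$ labels changed to balance the blocks. Given $U$, the rows of $n^{-1/2}W_R^TU_R$ are jointly Gaussian over all sets $R$. Rows with different indices are independent, and corresponding rows for $R$ and $R'$ have covariance
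$$\frac1n\Big(U_{R\cap R'}^TU_{R\cap R'}-U_R^TU_R(U^TU)^{-1}U_{R'}^TU_{R'}\Big).$$
This tends in probability to zero for blocks of different partitions. For blocks $a,b\in\{1,\dots,q\}$ of one partition, it tends to $\big(\frac{\delta_{ab}}{q+1}-\frac1{(q+1)^2}\big)I$, which defines a non-singular covariance.

The $T$ tuples $n^{-1/2}(A,B)$ thus converge in law to independent copies of one non-degenerate Gaussian. Each copy lies in the open set of Lemma B.3(c) with some probability $\pi>0$. Since (4) is unchanged by scaling $(A,B)$, the limit superior of the failure probability is at most $(1-\pi)^T$. Let $T\to\infty$. The formula for $\alpha^*$ follows from (1). ∎

### B.2 Proof of Theorem 2

If $\alpha\ge\rho$, take the support of $L-L^*$ for a matrix $L$ attaining $\rho$. Then $M-L$ is $\alpha$-sparse whatever the values are.

For the first assertion, the hypothesis forces $n>C_q'r$. Almost surely the corrupted entries of $M$ are algebraically independent over $\mathbb F=\mathbb Q(U,V)$. Let $L=U'V'^T\in\mathcal L$ with $M-L$ being $\alpha$-sparse. Let $E$ be the set of corrupted positions where $L=M$. The entries of $L$ lie in a field generated over $\mathbb F$ by $2rn$ numbers, so $|E|\le2rn$.

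Delete $t=8(q+1)r$ rows and $t$ columns, including every line with more than $n/(4q+4)$ positions in $E$. In the remaining submatrix, $L$ agrees with $L^*$ in at least $3n/(4q+4)-t$ entries per line. For large $C_q'$, Lemma B.2 applies with $m=2q+1$. So every remaining column has $v_j'=v_jG_a^{-T}$ for one of at most $m$ matrices $G_a$.

Now take any row $i$, deleted or not. Its entries in the remaining columns are $(u_i'G_a^{-1})\cdot v_j$. They lie in a field generated over $\mathbb F$ by $mr$ numbers. Hence row $i$ contains at most $mr+t$ positions of $E$, and the same holds for columns. It follows that $L-L^*$ is $(\alpha+(mr+t)/n)$-sparse. Theorem 1 gives $L=L^*$. ∎

### B.3 Proof of Theorem 3

Put $\gamma=1-2\alpha$. Constants $c,C$ do not depend on $n$, $k$ or $\eta$. The notation $o(1)$ and the phrase *with high probability* refer to $k_0\to\infty$.

With high probability, $U^TU=n(I+o(1))$ and $\sum_i|u_i|^4\le Cn$. For each fixed $\beta>0$, the uniform law of large numbers for slabs gives $c>0$ such that, with high probability,
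$$\big|\{i:\ |u_i\cdot\xi|<c\ \text{ or }\ |u_i|>1/c\}\big|\le\beta n/2\quad\text{for all unit vectors }\xi.\tag{6}$$
In particular, $\sigma_{\min}(U_I)\ge c'\sqrt n$ whenever $|I|\ge\beta n$. We assume these properties for $U$ and $V$, and for the finitely many values of $\beta$ used below.

**Lemma B.4.** *Let $\eta\le c$ and $\operatorname{rank}L\le r$. Suppose $|L_{ij}-L^*_{ij}|\le2\eta$ on a graph $\Gamma$ of minimum degree at least $\gamma n$. Then there are labels $a(i)\in\{1,\dots,m\}$ and matrices $\Psi_a\in\mathbb R^{r\times n}$ such that the matrix $\tilde L$ with rows $u_i\Psi_{a(i)}$ satisfies*
$$\|L-\tilde L\|_F\le C\eta\|L\|_F .$$

*Proof.* Write $L=U'V'^T$. Choose $0<\zeta<\gamma/2$ with $(m+1)(\gamma-\zeta)-\binom{m+1}2\zeta>1$.

By (6), we can pick $r$ neighbours of any column one at a time, each of norm at most $1/c$ and at distance at least $c$ from the span of the earlier ones. There are at least $\gamma n/2$ choices at each step, and the resulting tuple $I$ has $\|U_I^{-1}\|_2\le C$.

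Fix a row $i$. By averaging, one such tuple $I$ is completely joined to a set $J$ of at least $\gamma(\gamma/2)^rn$ neighbours of $i$. Put $G_i=U_I^{-1}U_I'$. Then
$$|v_j'G_i^T-v_j|\le C\eta\qquad(j\in J).$$
By (6), $G_i$ is invertible.

Let $R_i$ be the set of rows with at least $\zeta|J|$ neighbours in $J$. It contains $i$, and counting the edges at $J$ gives $|R_i|\ge(\gamma-\zeta)n$. For $h\in R_i$, write $u_h'=(u_h+e_h)G_i$. Every neighbour $j\in J$ of $h$ satisfies $|e_h\cdot v_j|\le C\eta(1+|u_h+e_h|)$. Since $\eta$ is small, (6) gives
$$|e_h|\le C\eta(1+|u_h|).\tag{7}$$
Hence the vectors $u_h+e_h$, over any $\zeta n$ or more rows of $R_i$, form a matrix with least singular value at least $c\sqrt n$.

Choose a maximal family of the sets $R_i$ whose pairwise intersections have size less than $\zeta n$. By the choice of $\zeta$, it has at most $m$ members. Denote them by $R^{(a)}$, with matrices $G^{(a)}$. Every $R_i$ shares at least $\zeta n$ rows with some member $R^{(a(i))}$.

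Put $T=G_i(G^{(a(i))})^{-1}$. On the shared rows, $(u_h+e_h)(T-I)=e_h'-e_h$, where both errors obey (7). So $\|T-I\|_2\le C\eta$. It follows that $u_i'=(u_i+e_i'')G^{(a(i))}$, where $e_i''$ obeys (7) with a larger constant.

Set $\Psi_a=G^{(a)}V'^T$. The rows of $L$ in $R^{(a)}$ show that $\|\Psi_a\|_F\le C\|L\|_F/\sqrt n$. Row $i$ of $L-\tilde L$ is $e_i''\Psi_{a(i)}$, and $\sum_i|e_i''|^2\le C\eta^2n$. ∎

**Lemma B.5.** *Let $k_1=k$, and let $g$ be the first column of $U$. Fix $\zeta\in(0,1/m)$ and distinct reals $x_1,\dots,x_m$, and put $\delta=m^{-(1-\epsilon/2)n/k}$. With high probability, there are labels $a(i)$, each value used at least $(1/m-\zeta)n$ times, and a vector $e$ supported on the first $\lceil\zeta n\rceil$ coordinates, such that*
$$\|e\|_\infty\le C\delta,\qquad(x_{a(i)}g_i+e_i)_i\in\operatorname{col}(X).$$

*Proof.* Condition on $U$. Since $g\in\operatorname{col}(X)$, we may centre the $x_a$. Let $\sigma^2$ be their variance. For a labelling, put $z=(x_{a(i)}g_i)_i$, and let $\hat z$ be its projection onto $\operatorname{col}(U)^\perp$. For independent uniform labels,
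$$\mathbb E|z-\hat z|^2=\sigma^2\sum_ig_i^2\,u_i(U^TU)^{-1}u_i^T\le C .$$
Let $\tau>0$ be a small constant, chosen below. Call a labelling *typical* if it uses each label as required, $|z-\hat z|\le C_0$, and $\big||\hat z|^2-\sigma^2n\big|\le\tau n$. For a suitable constant $C_0$, Markov's and Chebyshev's inequalities show that at least half of all labellings are typical.

Let $\Phi$ be the fraction of typical labellings for which $|W^T\hat z|\le\delta\sqrt k\,|\hat z|$. Then
$$\mathbb E\Phi=\pi:=\mathbb P(\chi_k\le\delta\sqrt k)\ge\delta^k\,\mathbb P(\chi_k\le\sqrt k)\ge\delta^k/2 .$$
Take two independent uniform typical labellings, and let $\varrho$ be the cosine of the angle between $\hat z$ and $\hat z'$. A Gaussian is most likely to lie in a ball of given radius when the ball is centred at its mean. Conditioning on $W^T\hat z$ and rescaling, we see that both labellings are counted with probability at most
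$$\min\{\pi,\ \pi^2(1-\varrho^2)^{-k/2}\}.$$

If $|\varrho|\le1-\tau$, then $(1-\varrho^2)^{-k/2}\le\exp(k\varrho^2/2\tau)$. Moreover,
$$\hat z\cdot\hat z'=\sum_ix_{a(i)}x_{a'(i)}g_i^2+O(1).$$
Hoeffding's inequality gives $\mathbb P(|\varrho|>s)\le C\exp(-cns^2)$. As $k=o(n)$, these pairs contribute at most $(1+o(1))\pi^2$ to $\mathbb E\Phi^2$.

If $|\varrho|>1-\tau$, then $|z'\mp z|^2\le C\tau n$ for one choice of sign, with $C$ independent of $\tau$. Choose $\beta$ so that $2\binom n{\lfloor\beta n\rfloor}m^{\beta n}\le m^{\epsilon n/4}$ for large $n$. By (6), all but $\beta n/2$ coordinates have $|g_i|\ge c$. So, for small enough $\tau$, the value $x_{a'(i)}$ is the one nearest to $\pm x_{a(i)}$ at all but $\beta n$ coordinates, with ties broken in a fixed way. Each labelling thus has at most $m^{\epsilon n/4}$ such companions. These pairs contribute at most
$$2m^{-(1-\epsilon/4)n}\,\pi\le4m^{-\epsilon n/4}\,\pi^2 .$$

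Hence $\mathbb P(\Phi>0)\ge\pi^2/\mathbb E\Phi^2\ge1-o(1)$. With high probability, some typical labelling has $|W^Tz|\le C\delta\sqrt{kn}$.

Let $I$ be the first $\lceil\zeta n\rceil$ rows. For a standard Gaussian $n\times k$ matrix $W^0$ with $k=o(n)$, the Euclidean embedding into $\ell_1$ [7] gives, with high probability, $\|W_I^0y\|_1\ge cn|y|$ for all $y$. We obtain $W$ from $W^0$ by subtracting its projection onto $\operatorname{col}(U)$. That projection has expected squared Frobenius norm $rk=o(n)$, so the inequality also holds for $W_I$, with a smaller $c$. By duality, $W_I^Te=-W^Tz$ has a solution with $\|e\|_\infty\le|W^Tz|/(cn)\le C\delta$. ∎

*Proof of (a).* By transposition, assume $k_1=k$. Put $\delta=m^{-(1+\epsilon/2)n/k}$. For a labelling of the rows, let $\mathcal S$ be the space of vectors $(u_i\cdot\xi_{a(i)})_i$ with $\xi_1,\dots,\xi_m\in\mathbb R^r$. It contains $\operatorname{col}(U)$. Let $\mathcal S'=\mathcal S\cap\operatorname{col}(U)^\perp$, which has dimension $b\le mr$.

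On $\mathcal S'$, the map $W^T$ is a standard Gaussian $k\times b$ matrix. Its least singular value is at least $b^{-1/2}$ times the least distance from a column to the span of the others. Each such distance has law $\chi_{k-b+1}$, and $\mathbb P(\chi_\nu\le s\sqrt\nu)\le(2s)^\nu$. Therefore
$$|W^Tz|\ge\delta\sqrt k\,|z|\quad\text{for all labellings and all }z\in\mathcal S',\tag{8}$$
except with probability at most $m^n\cdot mr\cdot(C\delta)^{k-mr}=o(1)$. Also $\|W\|_2\le3\sqrt n$ with high probability.

Suppose $L$ and $L^*$ are $\eta$-consistent with the same $M$. Let $\Gamma$ be the complement of the two sparse supports, and take $\tilde L$ from Lemma B.4. Write $\tilde L=U\Psi+F$, where the columns of $F$ lie in $\mathcal S'$. Since $W^TL=0$, we have $W^TF=W^T(\tilde L-L)$. By (8),
$$\|L-U\Psi\|_F\le C\delta^{-1}\sqrt{n/k}\;\eta\,\|L\|_F .$$
The columns of $U\Psi-L^*$ lie in $\operatorname{col}(U)$, so (6) gives
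$$\|U\Psi-L^*\|_F\le C\|\Pi_\Gamma(U\Psi-L^*)\|_F\le C\big(\eta n+\|L-U\Psi\|_F\big).$$
Using $\|L^*\|_F\le Cn$, we obtain
$$\|L-L^*\|_F\le\Lambda\eta\,\big(n+\|L-L^*\|_F\big),\qquad\Lambda=C\delta^{-1}\sqrt{n/k}.$$
For large $k_0$, we have $2\Lambda\le m^{(1+\epsilon)n/k}$. Then $\Lambda\eta\le\frac12$, and (a) follows. ∎

*Proof of (b).* Adding columns to $W$ or $Z$ shrinks $\mathcal L$, so we may assume $k_1=k_2=k$. Let $g,h$ be the first columns of $U,V$. Choose $\zeta>0$ with $1/m-4\zeta>\gamma$, and a constant $\lambda>1$. Apply Lemma B.5 to $g$ with $x_a=\lambda^a$, and to $h$ with $x_a=\lambda^{-a}$. This gives $g'\in\operatorname{col}(X)$ and $h'\in\operatorname{col}(Y)$, with corrections $e$ and $e'$. Put
$$L=L^*-gh^T+g'h'^T\in\mathcal L .$$

At most $\zeta n$ coordinates of $g$, and at most $\zeta n$ of $h$, exceed some constant $C_1$ in absolute value. Let $\Gamma$ consist of the positions whose row and column have the same label. Remove from it those with $e_i\ne0$ and $|h_j|>C_1$, and those with $e_j'\ne0$ and $|g_i|>C_1$. Every line keeps at least $(1/m-3\zeta)n-1\ge\gamma n+2$ positions. On $\Gamma$,
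$$|L_{ij}-L^*_{ij}|=|\lambda^{-a}e_ih_j+\lambda^ag_ie_j'+e_ie_j'|\le Cm^{-(1-\epsilon/2)n/k}\le\eta .$$
By König's theorem, the part of $L-L^*$ outside $\Gamma$ equals $S^*-S$ for two $\alpha$-sparse matrices. So $L^*$ and $L$ are both $\eta$-consistent with $M=L+S$.

Finally, consider the uncorrected rows with label $2$ and the uncorrected columns with label $1$. There are at least $\gamma n$ of each, and there $L_{ij}-L^*_{ij}=(\lambda-1)g_ih_j$. By (6), $\|L-L^*\|_F\ge c(\lambda-1)n$, with $c$ independent of $\lambda$. A large constant $\lambda$ completes the proof. ∎

### B.4 Proof of Theorem 4

Since $\alpha<\alpha^*$, step 5 can return only $L^*$. A trial costs $O_{r,\alpha}(n^2)$ operations, so it suffices to bound its success probability below by a constant. Call an entry *clean* if $S^*_{ij}=0$. Every line has at least $(\frac12+\varepsilon)n$ clean entries.

For any given column, with probability at least $2^{-r}$ the rows $I_0$ are distinct and clean in that column. So, with probability at least $2^{-r-1}$, this holds for a set $J$ of at least $2^{-r-1}n$ columns. Refactor $L^*$ so that $U_{I_0}=I$. The provisional vectors on $J$ are then correct.

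By counting, at least $n/2$ rows have $\varepsilon|J|$ or more clean entries in $J$. Every column has at least $\varepsilon n$ clean entries in these rows. Hence, whichever $t$ columns are drawn, step 2 solves all of them correctly with probability bounded below in terms of $r$ and $\alpha$.

By Hoeffding's inequality, a given row has at most $(t+r)/2$ clean entries in the $t$ columns with probability at most $\varepsilon/8$. So, with probability at least $\frac12$, the columns are distinct and at most $\varepsilon n/2$ rows are of this kind. A wrong vector fits fewer than $r$ clean entries. Step 3 therefore solves all the other rows correctly.

In step 4, the correct vector of a line fits at least $(1+\varepsilon)n/2$ entries, while a wrong one fits at most $(1-\varepsilon)n/2+r<n/2$. Each attempt succeeds with probability at least $2^{-r}$. By Markov's inequality, the limit on attempts suffices with probability at least $\frac12$. The trial then returns $L^*$. ∎
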